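\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fg}{\mathfrak{g}}

\title{On quantum exponential families: invariant manifolds, Lie triple systems and applications to efficient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagaoka asked for the submanifolds of the space of quantum states that are autoparallel for the exponential connection of a monotone metric. We determine all of them, in every dimension, for two families of metrics that include the SLD, Wigner--Yanase, geometric mean and RLD metrics. In particular, we list the models of faithful states in which every parameter has an efficient estimator. For an arbitrary monotone metric, we determine the integrable parallel distributions and the autoparallel submanifolds through the maximally mixed state. Our approach is to treat these submanifolds as invariant sets of a flow from the theory of implicit regularization.
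\end{abstract}

\section{Introduction}

In classical statistics, the Cram\'er--Rao bound is attained everywhere on a model exactly when the model is an exponential family with its expectation parameters. Geometrically, exponential families are the autoparallel submanifolds of the \emph{e-connection}~\cite{AN}. They are abundant: one passes through every point with every prescribed tangent space.

For quantum states, each monotone metric~\cite{Petz} has its own e-connection. Except for the Bogoliubov--Kubo--Mori (BKM) metric, this connection has torsion~\cite{AN}, and autoparallel submanifolds need not exist. The case that matters most in statistics is the symmetric logarithmic derivative (SLD) metric, whose autoparallel submanifolds were already studied in~\cite{Fuj}. Nagaoka and Fujiwara~\cite{NF} proved that they are the models in which each parameter has an efficient estimator, and left open which models these are.

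\paragraph{The problem and our approach}
In~\cite[Sec.~6, Problem~2]{SM}, Nagaoka poses the following problem. Given a monotone metric, determine the e-autoparallel submanifolds. Equivalently, decide for which states $\rho$ and subspaces $V$ of the tangent space there is one through $\rho$ with tangent space $V$. We call such a pair $(\rho,V)$ {\bf integrable}.

As noted there, only a few special cases are understood. The closest work is~\cite{NF}. It discusses the \emph{quasi-classical} families generated by commuting observables (see also~\cite{AN}), relates the involutivity of parallel distributions to the torsion, and shows that for the SLD metric on a qubit every pair is integrable. The e-geodesics of the standard metrics are known explicitly~\cite{Hay}.

We show that the maximal autoparallel submanifolds for the SLD metric and for the right logarithmic derivative (RLD) metric are, respectively,
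\[
\Big\{\frac{e^{A}\sigma e^{A}}{\tr(\sigma e^{2A})}\ \Big|\ A\in\fp\Big\}
\qquad\text{and}\qquad
\Big\{\frac{\sigma^{1/2}e^{A}\sigma^{1/2}}{\tr(\sigma e^{A})}\ \Big|\ A\in\fp\Big\}.
\]
Here $\fp\ni I$ is any space of Hermitian matrices with $[[\fp,\fp],\fp]\subseteq\fp$, and $\sigma$ is any faithful state commuting with $[\fp,\fp]$. We also give a finite linear-algebraic test for integrability. The solution extends to two one-parameter families of metrics, which contain the Wigner--Yanase and geometric mean metrics. For the remaining monotone metrics we do not obtain the full list, but we settle two parts of the problem for all of them in Section~\ref{sec:all}.

Our starting point is Belabbas's work on implicit regularization~\cite{Bel}. He calls a training flow and a regularization problem \emph{compatible} when the stationarity set of the latter is invariant under the former. He then studies matrix factorization by restricting the flow and the trace norm to that set. His matrix factorization flow is a gradient flow for the SLD metric, and Nagaoka's problem amounts to finding its invariant manifolds of the smallest possible dimension.

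We use two other known ideas. The SLD gradient fields of expectation values generate an action of the general linear group~\cite{Cia}, and this persists for the family of metrics denoted by $f^S_\kappa$ below~\cite{CD}. Selecting a point of an orbit by minimizing a norm goes back to Kempf and Ness~\cite{KN}.

\section{Quantum exponential families: towards a classification}

\subsection{The primal flow and compatible manifolds}

Let $\cH$ be the real vector space of Hermitian $n\times n$ matrices, $n\geq2$. Let $\cP\subset\cH$ be the cone of positive definite matrices, and $\cS\subset\cP$ the set of {\bf states}, i.e., of those with unit trace. Submanifolds are smooth, connected and embedded.

Let $f>0$ be real analytic on $(0,\infty)$, with $f(1)=1$ and $f(x)=xf(1/x)$. For $X\in\cP$ with eigenvalues $x_j$, let $\Omega_X:\cH\to\cH$ multiply the entry $(j,l)$, in an eigenbasis of $X$, by $x_lf(x_j/x_l)$. The metric associated with $f$ is $\tr(Y\,\Omega_X^{-1}(Y'))$. Monotone metrics correspond to operator monotone $f$~\cite{Petz}, but we will not use monotonicity. For $\kappa>0$, set
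\[
f^S_\kappa(x):=\frac{\kappa}{2}(x-1)\frac{x^\kappa+1}{x^\kappa-1},\qquad
f^R_\kappa(x):=\frac{2\kappa(x-1)}{x^\kappa-x^{-\kappa}}.
\]
The smallest monotone metric is the SLD metric, $f^S_1=(1+x)/2$. The largest is the (real) RLD metric, $f^R_1=2x/(1+x)$. The Wigner--Yanase metric is $f^S_{1/2}=(1+\sqrt x)^2/4$, and the geometric mean metric is $f^R_{1/2}=\sqrt x$. As $\kappa\to0$, both families tend to the BKM function $(x-1)/\log x$.

The e-connection is the dual of the flat affine connection of $\cS$. Its parallel fields are the gradients $\Omega_\rho(A)-\tr(\rho A)\rho$ of the functions $\rho\mapsto\tr(\rho A)$. A submanifold $M\subseteq\cS$ is {\bf autoparallel} when parallel transport carries its tangent spaces to one another~\cite[Props.~2.4 and~2.5]{NF}. In other words, the space
\begin{equation}\label{eq:A}
\cA:=\R I+\Omega_\rho^{-1}(T_\rho M)
\end{equation}
must not depend on $\rho\in M$.

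Let $A_0=I,A_1,\ldots,A_q$ be a basis of a subspace $\cA\subseteq\cH$. The gradient flow on $\cP$ of $\frac12\sum_i(\tr(A_iX)-y_i)^2$ is the {\bf primal flow}
\begin{equation}\label{eq:primal}
\dot X=-\sum_{i=0}^q(\tr(A_iX)-y_i)\,\Omega_X(A_i).
\end{equation}
For the SLD metric, $\Omega_X(A)=\frac12(AX+XA)$, and~\eqref{eq:primal} is the Hermitian version of the flow in~\cite{Bel}. The flow is tangent to a submanifold for all $y$ exactly when each field $\Omega_X(A_i)$ is. Such a submanifold has dimension at least $\dim\cA$, and we single out the case of equality.

\begin{definition}[Compatible manifold]
Let $I\in\cA\subseteq\cH$. A submanifold $N\subseteq\cP$ is {\bf compatible} with $\cA$ if $T_XN=\Omega_X(\cA)$ for all $X\in N$.
\end{definition}

We have $\Omega_X(I)=X$ and $\Omega_{cX}=c\,\Omega_X$. Hence \emph{$M$ is autoparallel if and only if the cone $\R_{>0}M$ is compatible with some $\cA$}. In~\cite{Bel}, the candidate invariant set is supplied by a given regularizer. Here it is the unknown.

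\subsection{Admissible and normal pairs}

For a complex matrix $Z$ and $X\in\cH$, write $Z\cdot X:=ZX+XZ^*$. For a subspace $\fp\subseteq\cH$ containing $I$, let $\fp_0$ be its traceless part and let $\fk$ be the real span of the commutators $[A,B]$, $A,B\in\fp$. Elements of $\fk$ are skew-Hermitian, so $K\cdot X=[K,X]$ for $K\in\fk$. The space $\fp$ is a {\bf Lie triple system} if $[\fk,\fp]\subseteq\fp$.

\begin{definition}[Admissible and normal pairs]
Let $\fp\ni I$ be a Lie triple system. A pair $(\fp,X)$ with $X\in\cP$ is {\bf admissible} if $\fk\cdot X\subseteq\fp\cdot X$. A pair $(\fp,\sigma)$ with $\sigma\in\cS$ is {\bf normal} if
\[
[K,\sigma]=0\ \text{ for all }K\in\fk\qquad\text{and}\qquad\tr(A\sigma)=0\ \text{ for all }A\in\fp_0.
\]
\end{definition}

Normal pairs are admissible. Given a basis of $\fp$, admissibility, including the Lie triple condition, is decided by solving finitely many linear systems. The cones that will appear are
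\[
N^S(\fp,X):=\{e^AXe^A\mid A\in\fp\},\qquad N^R(\fp,X):=\{X^{1/2}e^AX^{1/2}\mid A\in\fp\}.
\]

\begin{example}[Commuting observables]
If $\fp$ is commutative, then $\fk=0$ and every $X$ is admissible. The cones $N^S$ give the quasi-classical families. The cones $N^R$ consist of matrices $gDg^*$ with $g$ fixed and $D$ diagonal. Such families, and a complementarity between SLD and RLD, occur in Matsumoto's work~\cite{Mat}.\qed
\end{example}

\begin{example}[Two components of a spin]
Let $J_x,J_y,J_z$ be the irreducible spin matrices of size $n$, and let $\fp$ be spanned by $I,J_x,J_y$. Then $\fk=\R\,iJ_z$, and $(\fp,\sigma)$ is normal exactly when $\sigma$ is diagonal in the eigenbasis of $J_z$. We obtain an $(n-1)$-parameter family of SLD-autoparallel surfaces, none of them quasi-classical. They fill $\cS$ only when $n=2$.\qed
\end{example}

\begin{example}[Fermions]
Let $c_1,\ldots,c_m$ be fermionic annihilation operators. The quadratic Hamiltonians and $I$ span a Lie triple system, and the choice $\sigma=I/n$ gives the faithful Gaussian states. A smaller Lie triple system is spanned by $I$ and the pairing terms $zc_ac_b+\bar zc_b^*c_a^*$, $z\in\mathbb C$. Their commutators preserve the particle number. Hence every state that is a function of the particle number, Gaussian or not, gives a normal pair.\qed
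\end{example}

\begin{remark}\label{rem:list}
Lie triple systems are themselves classified by standard structure theory~\cite[Chs.~I and~VI]{Kna}. The Lie algebra $\fk\oplus\fp$ is closed under adjoints, hence reductive. Therefore $\fp=\mathfrak z\oplus\fp'$, where $\mathfrak z\ni I$ is the center and $\fk\oplus\fp'$ is a Cartan decomposition of a real semisimple Lie algebra. Conversely, every finite-dimensional complex representation of such an algebra has an inner product that makes $\fp'$ Hermitian. Once $\fp$ is chosen, the conditions on $\sigma$ are linear, and $\sigma=I/n$ always satisfies them.
\end{remark}

\subsection{A blueprint for the classification}

The argument has the following steps.
\begin{enumerate}
\item For the SLD and RLD metrics, compatible manifolds come from admissible pairs (\emph{Props.~\ref{prop:S} and~\ref{prop:R}}).
\item Minimizing the trace norm on a closed compatible manifold, at fixed determinant, yields a unique normal pair (\emph{Prop.~\ref{prop:normal}}).
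\item Power maps extend the classification to $f^S_\kappa$ and $f^R_\kappa$ (\emph{Th.~\ref{th:main}}, the main result).
\item For the SLD metric, expectations are global coordinates, and totally geodesic submanifolds are already autoparallel (\emph{Prop.~\ref{prop:eta} and Th.~\ref{th:tg}}).
\item For all metrics, we treat the pairs with $[\rho,V]=0$ and the spaces $\cA$ that are integrable at every state (\emph{Ths.~\ref{th:comm} and~\ref{th:inv}}).
\end{enumerate}

\section{Background and notation}

\paragraph{Notation and conventions}
The norm $\|\cdot\|$ is the Frobenius norm, and $\ad_A=[A,\cdot\,]$. For $X\in\cP$, the map $A\mapsto A\cdot X$ is a bijection of $\cH$, because $\tr(A(A\cdot X))=2\tr(A^2X)>0$ for $A\neq0$.

If $\fp$ is a Lie triple system, then $\fg:=\fk\oplus\fp$ is a real Lie algebra closed under adjoints. The pair $(\fp,X)$ is then admissible if and only if $\dim(\fg\cdot X)=\dim\fp$. We will use Duhamel's formula
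\begin{equation}\label{eq:duh}
\frac{d}{dt}\Big|_{t=0}e^{A+tB}=Z(A,B)\,e^A,\qquad Z(A,B):=\int_0^1e^{uA}Be^{-uA}\,du.
\end{equation}
Note that $Z(A,B)\in\fg$ for $A,B\in\fp$.

\begin{lemma}\label{lem:uniq}
Let $N$ be compatible with $\cA$ and let $X\in N$. Follow the field $Y\mapsto\Omega_Y(A)$ from $X$ for unit time. As $A$ ranges over a small ball about $0$ in $\cA$, the endpoints form a neighborhood of $X$ in $N$. Consequently, if $N'$ is compatible with $\cA$, is closed in $\cP$ and meets $N$, then $N$ is an open subset of $N'$.
\end{lemma}
\begin{proof}
The fields are tangent to $N$, so the endpoint lies in $N$ for small $A$. The differential of the endpoint map at $A=0$ is the isomorphism $\Omega_X:\cA\to T_XN$, which gives the first claim. It follows that $N\cap N'$ is open in both $N$ and $N'$. It is also closed in $N$, and $N$ is connected.
\end{proof}

\paragraph{Logarithmic coordinates}
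Put $H=\log X$, with eigenvalues $h_j$. The differential of the logarithm multiplies the entry $(j,l)$ by $(h_j-h_l)/(x_j-x_l)$. Thus $\Omega_X(A)$ becomes the field
\begin{equation}\label{eq:W}
W_A(H):=\phi(\ad_H)A,\qquad\phi(\omega):=\frac{\omega f(e^\omega)}{e^\omega-1}.
\end{equation}
The function $\phi$ is even, positive and real analytic, with $\phi(0)=1$. It is constant exactly for the BKM metric. For $f^S_\kappa$ and $f^R_\kappa$ it equals, respectively,
\begin{equation}\label{eq:phik}
\frac{\kappa\omega}{2}\coth\frac{\kappa\omega}{2}\qquad\text{and}\qquad\frac{\kappa\omega}{\sinh\kappa\omega}.
\end{equation}

\begin{lemma}\label{lem:power}
Let $\bullet\in\{S,R\}$. Then $N$ is compatible with $\cA$ for $f^\bullet_\kappa$ if and only if $\{X^\kappa\mid X\in N\}$ is compatible with $\cA$ for $f^\bullet_1$.
\end{lemma}
\begin{proof}
In logarithmic coordinates the power map is $H\mapsto\kappa H$, whose differential preserves every subspace. By~\eqref{eq:phik}, the operator $\phi(\ad_H)$ for $f^\bullet_\kappa$ is the operator $\phi(\ad_{\kappa H})$ for $f^\bullet_1$.
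\end{proof}

\section{Compatibility for the two extreme metrics}

The same algebraic condition governs both metrics, although it is reached in different ways.

\paragraph{The SLD metric}
Here $\Omega_X(\cA)=\cA\cdot X$, and the Lie triple system is $\cA$ itself.

\begin{proposition}\label{prop:S}
Let $f=f^S_1$.
\begin{enumerate}
\item If $N$ is compatible with $\cA$ and $X\in N$, then $\fp:=\cA$ is a Lie triple system and $(\fp,X)$ is admissible.
\item If $(\fp,X)$ is admissible, then $N^S(\fp,X)$ is a closed submanifold of $\cP$, compatible with $\fp$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The linear vector fields $v_Z(X):=Z\cdot X$ satisfy $[v_Z,v_{Z'}]=-v_{[Z,Z']}$. For $A,B,C\in\cA$, the fields $v_A,v_B,v_C$ are tangent to $N$. Hence so are $v_{[A,B]}$ and $v_{[[A,B],C]}$, that is,
\[
[A,B]\cdot X\in\cA\cdot X,\qquad[[A,B],C]\cdot X\in\cA\cdot X.
\]
The matrix $[[A,B],C]$ is Hermitian, so the second relation forces it to lie in $\cA$. The first relation is then admissibility.

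2. The map $A\mapsto e^AXe^A$ is a diffeomorphism from $\cH$ onto $\cP$, with inverse
\[
Y\mapsto\log\big(X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}\big).
\]
So $N:=N^S(\fp,X)$ is a closed submanifold of dimension $\dim\fp$. Let $Y=e^AXe^A$ with $A\in\fp$. For every $Z$ we have
\[
Z\cdot Y=e^A\big((e^{-A}Ze^A)\cdot X\big)e^A.
\]
Since $e^{-A}\fg e^A=\fg$, this gives $\dim(\fg\cdot Y)=\dim(\fg\cdot X)=\dim\fp$. Hence $\fg\cdot Y=\fp\cdot Y$. By~\eqref{eq:duh}, the tangent vectors to $N$ at $Y$ are the matrices $Z(A,B)\cdot Y$ with $B\in\fp$. Thus $T_YN\subseteq\fp\cdot Y$, and the dimensions agree.
\end{proof}

\paragraph{The RLD metric}
Here $\Omega_X^{-1}(Y)=\frac12(YX^{-1}+X^{-1}Y)$. We use the symmetric space structure of $\cP$ given by the metric $\tr(X^{-1}YX^{-1}Y')$, whose geodesics are the curves $X^{1/2}e^{tB}X^{1/2}$, $B\in\cH$. By Cartan's theorem~\cite[Ch.~IV, Th.~7.2]{Hel}, if $N$ is totally geodesic for this metric and $X\in N$, then $X^{-1/2}(T_XN)X^{-1/2}$ is a Lie triple system.

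\begin{proposition}\label{prop:R}
Let $f=f^R_1$, $X\in\cP$ and $s=X^{1/2}$.
\begin{enumerate}
\item If $N\ni X$ is compatible with $\cA$, then $\fp:=s^{-1}(T_XN)s^{-1}$ is a Lie triple system, $(\fp,X)$ is admissible, and $\cA=s^{-1}(\fp\cdot X)s^{-1}$.
\item If $(\fp,X)$ is admissible, then $N^R(\fp,X)$ is a closed submanifold of $\cP$, compatible with $s^{-1}(\fp\cdot X)s^{-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $A,B\in\cH$, let $Y=se^As$ and $Y'=\frac{d}{dt}|_{t=0}\,se^{A+tB}s$. By~\eqref{eq:duh}, $Y'Y^{-1}=sZ(A,B)s^{-1}$. Taking Hermitian parts gives
\begin{equation}\label{eq:R}
\Omega_Y^{-1}(Y')=\tfrac12\,s^{-1}\big(Z(A,B)^*\cdot X\big)s^{-1}.
\end{equation}

1. We have $I\in\fp$ because $X\in T_XN$. Taking $A=0$ in~\eqref{eq:R} gives the formula for $\cA$.

Let $B\in\fp$. Since $Z(tB,B)=B$, Eq.~\eqref{eq:R} shows that $se^{tB}s$ is an integral curve of $Y\mapsto\Omega_Y(C)$, where $C=\frac12s^{-1}(B\cdot X)s^{-1}\in\cA$. The curve therefore stays in $N$ for small $t$. This holds at every point of $N$, so $N$ is totally geodesic in the symmetric space and $\fp$ is a Lie triple system.

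By Lemma~\ref{lem:uniq}, $se^As\in N$ for all small $A\in\fp$. Compatibility and~\eqref{eq:R} then give $Z(tA,B)^*\cdot X\in\fp\cdot X$ for $A,B\in\fp$ and small $t$. Now $Z(tA,B)=B+\frac t2[A,B]+O(t^2)$. Differentiating at $t=0$ yields $[A,B]\cdot X\in\fp\cdot X$.

2. The map $A\mapsto se^As$ is a diffeomorphism from $\cH$ onto $\cP$. So $N:=N^R(\fp,X)$ is a closed submanifold of dimension $\dim\fp$. For $A,B\in\fp$ we have $Z(A,B)^*\cdot X\in\fg\cdot X=\fp\cdot X$. By~\eqref{eq:R}, $\Omega_Y^{-1}(T_YN)\subseteq s^{-1}(\fp\cdot X)s^{-1}$ for all $Y\in N$, and the dimensions agree.
\end{proof}

\section{The trace norm and a normal form}

Admissibility is a nonlinear condition on $X$, and many admissible pairs describe the same manifold. Both difficulties disappear at the point of least trace norm.

\begin{lemma}\label{lem:center}
Let $(\fp,X)$ be admissible, with $\tr(AX)=0$ for all $A\in\fp_0$. Then $X$ commutes with $\fk$.
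\end{lemma}
\begin{proof}
Let $K\in\fk$, and choose $C\in\fp$ with $[K,X]=CX+XC$. Since $[C,K]\in\fp_0$,
\[
2\tr(C^2X)=\tr(C[K,X])=\tr([C,K]X)=0.
\]
Thus $C=0$ and $[K,X]=0$.
\end{proof}

\begin{proposition}[Normal form]\label{prop:normal}
Let $\bullet\in\{S,R\}$, let $(\fp',X)$ be admissible, and let $N=N^\bullet(\fp',X)$. There is exactly one normal pair $(\fp,\sigma)$ with $N=N^\bullet(\fp,\sigma)$.
\end{proposition}
\begin{proof}
Let $N_1:=\{Y\in N\mid\det Y=1\}$. This set is nonempty because $N$ is a cone, and it is closed in $\cP$. The sets $\{Y\in\cP\mid\det Y=1,\ \tr Y\leq c\}$ are compact. Hence the trace attains its minimum on $N_1$ at some point $Y$.

Apply Proposition~\ref{prop:S} or~\ref{prop:R} at $Y$. We get an admissible pair $(\fp,Y)$ such that $N^\bullet(\fp,Y)$ and $N$ are compatible with the same space. Both are closed and contain $Y$, so they are equal by Lemma~\ref{lem:uniq}.

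The set $N_1$ is therefore the union, over $A\in\fp_0$, of the curves $e^{tA/2}Ye^{tA/2}$ if $\bullet=S$, or $Y^{1/2}e^{tA}Y^{1/2}$ if $\bullet=R$. In both cases the trace along the curve is $\tr(Ye^{tA})$. Its derivative vanishes at $t=0$, so $\tr(AY)=0$. By Lemma~\ref{lem:center}, $\sigma:=Y/\tr Y$ gives a normal pair $(\fp,\sigma)$, and $N=N^\bullet(\fp,\sigma)$.

For uniqueness, let $(\fp,\sigma)$ be any normal pair with $N=N^\bullet(\fp,\sigma)$. For nonzero $A\in\fp_0$, the function $t\mapsto\tr(\sigma e^{tA})$ is strictly convex and has zero derivative at $0$. Hence the multiple of $\sigma$ in $N_1$ is the only minimizer of the trace on $N_1$. So $N$ determines $\sigma$, and $T_\sigma N$ determines $\fp$.
\end{proof}

\paragraph{The classification}
For a normal pair $(\fp,\sigma)$, $\kappa>0$ and $\bullet\in\{S,R\}$, set
\[
M^\bullet_\kappa(\fp,\sigma):=\big\{X^{1/\kappa}/\tr(X^{1/\kappa})\ \big|\ X\in N^\bullet(\fp,\sigma)\big\}.
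\]

\begin{theorem}\label{th:main}
Let $f=f^\bullet_\kappa$, with $\kappa>0$ and $\bullet\in\{S,R\}$.
\begin{enumerate}
\item For every normal pair, $M^\bullet_\kappa(\fp,\sigma)$ is a closed autoparallel submanifold of $\cS$ of dimension $\dim\fp-1$.
\item Every autoparallel submanifold of $\cS$ is an open subset of $M^\bullet_\kappa(\fp,\sigma)$ for exactly one normal pair $(\fp,\sigma)$.
\item Let $\rho\in\cS$, let $V\subseteq T_\rho\cS$ be a subspace, and let $\cA=\R I+\Omega_\rho^{-1}(V)$. Define $\fp\subseteq\cH$ by
\[
\fp=\cA\quad\text{if }\bullet=S,\qquad\quad\fp\cdot\rho^\kappa=\rho^{\kappa/2}\cA\,\rho^{\kappa/2}\quad\text{if }\bullet=R.
\]
Then $(\rho,V)$ is integrable if and only if, for all $A,B,C\in\fp$,
\[
[[A,B],C]\in\fp\qquad\text{and}\qquad[[A,B],\rho^\kappa]\in\{D\rho^\kappa+\rho^\kappa D\mid D\in\fp\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The map $X\mapsto X^\kappa$ is a diffeomorphism of $\cP$ that takes cones to cones. By Lemma~\ref{lem:power}, it suffices to treat $\kappa=1$. Item~1 is then the second part of Propositions~\ref{prop:S} and~\ref{prop:R}.

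Let $M$ be autoparallel and $\rho\in M$. The first part of these propositions shows that the pair $(\fp,\rho)$ attached to $V=T_\rho M$ in item~3 is admissible. By the second part and Lemma~\ref{lem:uniq}, $\R_{>0}M$ is an open subset of $N^\bullet(\fp,\rho)$. By the same lemma, it is an open subset of no other closed compatible manifold. Proposition~\ref{prop:normal} now gives item~2.

We have also just proved necessity in item~3. Conversely, if $(\fp,\rho)$ is admissible, then $N^\bullet(\fp,\rho)$ is a cone through $\rho$ that is compatible with $\cA$. Its intersection with $\cS$ is autoparallel and has tangent space $V$ at $\rho$.
\end{proof}

\section{Efficient estimation and geodesics}

In this section $f=f^S_1$ is the SLD function.

\paragraph{Expectation parameters}
Each maximal autoparallel submanifold meets each nonempty feasible set $\{\rho\in\cS\mid\tr(A_i\rho)=y_i\}$ transversally and exactly once, as a classical exponential family does.

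\begin{proposition}\label{prop:eta}
Let $(\fp,\sigma)$ be normal, let $A_1,\ldots,A_q$ be a basis of $\fp_0$, and set $\eta(\rho):=(\tr(A_i\rho))_{i=1}^q$. Then $\eta$ is a diffeomorphism from $M:=M^S_1(\fp,\sigma)$ onto the open convex set $\eta(\cS)\subseteq\R^q$.
\end{proposition}
\begin{proof}
A tangent vector to $M$ at $\rho$ is a traceless matrix $C\cdot\rho$ with $C\in\fp$. If $d\eta$ annihilates it, then it is orthogonal to $\fp$, hence to $C$, and so $C=0$. Thus $\eta|_M$ is a local diffeomorphism.

We show that it is proper. Every compact subset of $\eta(\cS)$ lies in one of the open sets $\eta(\{\tau\in\cS\mid\tau\succ\epsilon I\})$, $\epsilon>0$. Let $\rho\in M$ be proportional to $e^A\sigma e^A$ with $A\in\fp_0$, and suppose that $\eta(\rho)=\eta(\tau)$ for a state $\tau\succ\epsilon I$. Let $\lambda$ be the largest eigenvalue of $A$. The matrix $B:=\lambda I-A\in\fp$ is positive semi-definite and singular, so
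\[
\epsilon n\lambda\leq\tr(\tau B)=\tr(\rho B)=\frac{\tr(\sigma Be^{-2B})}{\tr(\sigma e^{-2B})}\leq\frac1{\lambda_{\min}(\sigma)}.
\]
This bounds the traceless matrix $A$. A proper local diffeomorphism between connected manifolds is a covering map, and $\eta(\cS)$ is simply connected.
\end{proof}

An unbiased estimator of a scalar parameter is {\bf efficient} if its variance equals the SLD Cram\'er--Rao bound at every state of the model. By~\cite[Ths.~7.9 and~7.10]{NF}, a model is autoparallel if and only if it has coordinates each of which has an efficient estimator. These coordinates are expectation parameters. Theorem~\ref{th:main} and Proposition~\ref{prop:eta} therefore give the following.

\begin{corollary}
A model $M\subseteq\cS$ has coordinates that each admit an efficient estimator if and only if it is an open subset of $M^S_1(\fp,\sigma)$ for some normal pair $(\fp,\sigma)$.
\end{corollary}

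\paragraph{Totally geodesic submanifolds}
The e-geodesics are the normalizations of the curves $e^{tA}\rho e^{tA}$. A submanifold is {\bf totally geodesic} if every e-geodesic tangent to it stays in it for a short time. For connections with torsion, this is in general weaker than being autoparallel~\cite[Rem.~2.2]{NF}. For the SLD metric it is not.

\begin{theorem}\label{th:tg}
Every totally geodesic submanifold $M\subseteq\cS$ of the SLD e-connection is autoparallel.
\end{theorem}
\begin{proof}
Let $N=\R_{>0}M$ and $\cA_X=\{A\in\cH\mid A\cdot X\in T_XN\}$. Consider the vector bundle $\mathcal T=\{(X,A)\mid X\in N,\ A\in\cA_X\}$, and fix $(X,A)\in\mathcal T$. For $t>0$ define $\Phi_t:\cH\to\cH$ by
\[
\Phi_t(C):=Z\cdot X,\qquad Z:=\int_0^te^{-uA}Ce^{uA}\,du.
\]

We first bound $\Phi_t$ from below. Write $Z=B+K$ with $B$ Hermitian and $K$ skew-Hermitian. In an eigenbasis of $A$, with $\omega$ the difference of the $j$th and $l$th eigenvalues,
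\[
B_{jl}=C_{jl}\int_0^t\cosh(u\omega)\,du,\qquad K_{jl}=-C_{jl}\int_0^t\sinh(u\omega)\,du.
\]
Hence $\|K\|\leq\|B\|$ and $\|B\|\geq t\|C\|$. Next, $K\cdot X=K'\cdot X$ for the Hermitian matrix $K'$ whose entries in an eigenbasis of $X$ are $\frac{x_l-x_j}{x_l+x_j}K_{jl}$. We have $\|K'\|\leq\gamma\|K\|$, where $\gamma<1$ depends only on $X$. It follows that
\[
\|\Phi_t(C)\|=\|(B+K')\cdot X\|\geq2\lambda_{\min}(X)(1-\gamma)\,t\,\|C\|.
\]
So $\Phi_t^{-1}$ exists for all $t>0$, is real analytic in $t$, and tends to $0$ as $t\to\infty$.

Since $M$ is totally geodesic, the field $(X',A')\mapsto(A'\cdot X',0)$ is tangent to $\mathcal T$. Hence, for all small $t>0$, the map $(X',A')\mapsto e^{tA'}X'e^{tA'}$ sends a neighborhood of $(X,A)$ in $\mathcal T$ into $N$. Its differential at $(X,A)$ is
\[
(Y,C)\mapsto e^{tA}\big(Y+\Phi_t(C)\big)e^{tA}.
\]
By a dimension count, the vectors $(0,C')$ with $C'\in\cA_X$ are already mapped onto the tangent space of $N$. Therefore every tangent vector $(Y,C)$ to $\mathcal T$ at $(X,A)$ satisfies
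\[
\Phi_t^{-1}(Y)+C\in\cA_X
\]
for small $t>0$. By analyticity this holds for all $t>0$, and letting $t\to\infty$ gives $C\in\cA_X$. Thus the derivatives of any local section of $\mathcal T$ at $X$ lie in $\cA_X$. The map $X\mapsto\cA_X$ into the Grassmannian then has zero differential, so it is constant.
\end{proof}

\section{Arbitrary monotone metrics}\label{sec:all}

We now let $f$ be arbitrary and use the coordinates~\eqref{eq:W}. For the BKM metric the fields $W_A$ are constant, and every pair is integrable.

\paragraph{Maximum entropy families}
Consider minimizing the relative entropy to $\rho$ subject to $\tr(A_iX)=y_i$, $0\leq i\leq q$. The stationarity set of this problem, which is its pre-critical set in the terminology of~\cite{Bel}, is $\exp(\log\rho+\cA)$. When $\rho$ commutes with $\cA$, this set is the only candidate, and Nagaoka's question becomes exactly a question of compatibility in Belabbas's sense.

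\begin{theorem}\label{th:comm}
Let $f$ be any function other than the BKM function. Suppose that every element of $V$ commutes with $\rho$, as is always the case for $\rho=I/n$. Then $(\rho,V)$ is integrable if and only if $\cA=\R I+\rho^{-1}V$ is a Lie triple system. In that case, the autoparallel submanifolds through $\rho$ with tangent space $V$ are the connected open neighborhoods of $\rho$ in $\cS\cap\exp(\log\rho+\cA)$.
\end{theorem}
\begin{proof}
The space $\cA$ is that of~\eqref{eq:A}, and it commutes with $H_0:=\log\rho$. Hence $W_B(H_0+A)=\phi(\ad_A)B$ for $A,B\in\cA$. Since $\phi$ is even, $\phi(\ad_A)$ is a polynomial in the self-adjoint operator $\ad_A^2$ on $\cH$. If $\cA$ is a Lie triple system, it follows that $\phi(\ad_A)\cA=\cA$. So $\exp(H_0+\cA)$ is closed and compatible with $\cA$, and Lemma~\ref{lem:uniq} gives the last claim.

Conversely, let $N\ni\rho$ be compatible with $\cA$. For $A\in\cA$, the line $H_0+tA$ is an integral curve of $W_A$. By Lemma~\ref{lem:uniq}, $\log N$ coincides with $H_0+\cA$ near $H_0$. Thus $\phi(\ad_A)\cA=\cA$ for small $A\in\cA$.

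Being analytic and nonconstant, $\phi$ is injective on some interval $[0,\epsilon]$. For small $A$, the operator $\ad_A^2$ is therefore a polynomial in $\phi(\ad_A)$, so it preserves $\cA$. By scaling and polarization,
\[
p(A,B,C):=[A,[B,C]]+[B,[A,C]]\in\cA\qquad\text{for all }A,B,C\in\cA.
\]
The Jacobi identity gives $3[A,[B,C]]=p(A,B,C)-p(A,C,B)\in\cA$.
\end{proof}

\paragraph{Brackets}
For $\omega\neq0$, set $\psi(\omega):=\phi(\omega)/\omega$ and $r:=\psi'+\psi^2$. Then $\psi$ is odd and $r$ is even. For distinct $h_1,h_2,h_3$, write $\psi_{jl}=\psi(h_j-h_l)$ and define the symmetric function
\[
\chi(h_1,h_2,h_3):=\psi_{12}\psi_{13}+\psi_{21}\psi_{23}+\psi_{31}\psi_{32}.
\]

\begin{lemma}\label{lem:bracket}
In an eigenbasis of $H$, the entry $(j,l)$ of $[W_A,W_B](H)$ vanishes if $h_j=h_l$. Otherwise it equals
\[
(h_j-h_l)\sum_mc_{jml}\,(A_{jm}B_{ml}-B_{jm}A_{ml}),
\]
where $c_{jml}=r(h_j-h_l)$ if $h_m\in\{h_j,h_l\}$, and $c_{jml}=\chi(h_j,h_m,h_l)$ if not.
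\end{lemma}
\begin{proof}
Write $\phi_{jl}=\phi(h_j-h_l)$. First-order perturbation of the eigenvalues and spectral projections of $H$ gives the derivative of $W_B$ in a direction $Y$:
\[
(DW_B\,Y)_{jl}=\sum_m\Big(\frac{\phi_{jl}-\phi_{ml}}{h_j-h_m}Y_{jm}B_{ml}+\frac{\phi_{jl}-\phi_{jm}}{h_l-h_m}B_{jm}Y_{ml}\Big).
\]
Quotients with zero denominator are read as limits; the formula extends from simple spectra to all $H$ by continuity. Thus the entry $(j,l)$ of $[W_A,W_B]=DW_B\,W_A-DW_A\,W_B$ is
\[
\sum_m\theta(h_j-h_m,h_m-h_l)(A_{jm}B_{ml}-B_{jm}A_{ml}),
\]
where
\[
\theta(a,b):=\phi(a)\frac{\phi(a+b)-\phi(b)}a+\phi(b)\frac{\phi(a+b)-\phi(a)}b.
\]
We have $\theta(a,-a)=0$, and $\theta(a,0)=\theta(0,a)=a\,r(a)$ for $a\neq0$. When $a$, $b$ and $a+b$ are nonzero,
\[
\theta(a,b)=(a+b)\big(\psi(a+b)(\psi(a)+\psi(b))-\psi(a)\psi(b)\big).
\]
These are the stated coefficients.
\end{proof}

\begin{lemma}\label{lem:ric}
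If $r\equiv0$, then $f$ is the BKM function. If $r$ is a nonzero constant, then $f=f^S_\kappa$ for some $\kappa>0$.
\end{lemma}
\begin{proof}
Let $u(\omega):=\omega\exp\int_0^\omega(\phi(s)-1)s^{-1}ds$. Then $u'/u=\psi$, so $u''=ru$, with $u(0)=0$ and $u'(0)=1$. Since $u>0$ on $(0,\infty)$, the constant $r$ is not negative. If $r=0$, then $u=\omega$ and $\phi=1$. If $r=\kappa^2/4$ with $\kappa>0$, then $u=\frac2\kappa\sinh\frac{\kappa\omega}2$, and $\phi$ is the first function in~\eqref{eq:phik}.
\end{proof}

\paragraph{Foliations by exponential families}
Call $\cA\ni I$ {\bf involutive} if every state lies on an autoparallel submanifold whose space~\eqref{eq:A} is $\cA$. By Frobenius's theorem, this means that $[W_A,W_B](H)\in\phi(\ad_H)\cA$ for all $A,B\in\cA$ and $H\in\cH$.

\begin{theorem}\label{th:inv}
A subspace $\cA\ni I$ is involutive if and only if one of the following holds:
\begin{enumerate}
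\item $\dim\cA\leq2$, or $\cA=\cH$, or $n=2$;
\item $f$ is the BKM function;
\item $\cA$ is commutative and $f=f^S_\kappa$ for some $\kappa>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H=hP+cI$, where $P$ is an orthogonal projection and $h\neq0$. Lemma~\ref{lem:bracket} gives
\begin{equation}\label{eq:two}
[W_A,W_B](H)=r(h)\,[H,[A,B]]=\frac{h\,r(h)}{\phi(h)}\,\phi(\ad_H)[P,[A,B]].
\end{equation}

\emph{Sufficiency.} Case~2 is clear, and case~3 follows from Theorem~\ref{th:main}. Since $[W_I,W_A]=0$, only $n=2$ with $\dim\cA=3$ remains in case~1. Then $\cA$ is the orthogonal complement of a traceless matrix $C$, and $[A,B]\in\R\,iC$ for $A,B\in\cA$. So $[P,[A,B]]$ is orthogonal to $C$ and lies in $\cA$. When $n=2$, every $H$ has the form used in~\eqref{eq:two}, so $\cA$ is involutive.

\emph{Necessity.} Let $\cA$ be involutive, and assume that cases~1 and~2 fail. We first show that $\cA$ is commutative. Let $\fk$ be the real span of $[\cA,\cA]$. By Lemma~\ref{lem:ric}, $r(h)\neq0$ for some $h$. Projections span $\cH$, so~\eqref{eq:two} gives
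\begin{equation}\label{eq:ideal}
[\cH,\fk]\subseteq\cA.
\end{equation}

Suppose that $K\in\fk$ is nonzero, and work in an eigenbasis of $K$ with matrix units $E_{jl}$. For $j\neq l$, let $\cH_{jl}$ be the span of $E_{jl}+E_{lj}$ and $i(E_{jl}-E_{lj})$. Since $K$ is traceless, two of its eigenvalues differ, and~\eqref{eq:ideal} gives $\cH_{jl}\subseteq\cA$ for some $j\neq l$. Whenever $\cH_{jl}\subseteq\cA$, we have $i(E_{jj}-E_{ll})\in\fk$, and~\eqref{eq:ideal} gives $\cH_{jm}\subseteq\cA$ for all $m\neq j$. Using this twice, we see that $\cA$ contains every $\cH_{jl}$. As $n\geq3$, for any $j\neq l$ we can choose a third index $m$ and obtain
\[
E_{jl}-E_{lj}=[E_{jm}+E_{mj},E_{ml}+E_{lm}]\in\fk.
\]
Its commutator with $E_{jl}+E_{lj}$ shows that $E_{jj}-E_{ll}\in\cA$. Hence $\cA=\cH$, a contradiction. So $\cA$ is commutative.

We now identify $f$. Since $\dim\cA\geq3$, there are orthonormal common eigenvectors $u,v,w$ of $\cA$ such that the restrictions of elements of $\cA$ to $F:=\operatorname{span}\{u,v,w\}$ give all real combinations of $uu^*,vv^*,ww^*$. Let $A,B\in\cA$ restrict to $uu^*$ and $vv^*$. Choose an orthonormal basis of $\mathbb C^n$ whose first three vectors span $F$, and in which
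\[
u=\tfrac13(-1,2,2),\qquad v=\tfrac13(2,-1,2),\qquad w=\tfrac13(2,2,-1).
\]
Let $H$ be diagonal in this basis, with $h_1,h_2,h_3$ distinct, and write $[W_A,W_B](H)=\phi(\ad_H)C$ with $C\in\cA$. By Lemma~\ref{lem:bracket}, $C$ has zero diagonal. The diagonals of $uu^*,vv^*,ww^*$ are linearly independent, so $C$ vanishes on $F$. In particular, the entry $(1,2)$ of the bracket is zero.

Put $d_m=A_{1m}B_{m2}-B_{1m}A_{m2}$. Then $d_m=0$ for $m>3$, $d_1+d_2+d_3=[A,B]_{12}=0$, and $d_3=-4/27$. By Lemma~\ref{lem:bracket}, the entry $(1,2)$ equals
\[
(h_1-h_2)\big(\chi(h_1,h_2,h_3)-r(h_1-h_2)\big)\,d_3.
\]
Hence $\chi(h_1,h_2,h_3)=r(h_1-h_2)$ for all distinct $h_1,h_2,h_3$. The symmetry of $\chi$ gives $r(h_1-h_2)=r(h_1-h_3)$, so $r$ is constant. By Lemma~\ref{lem:ric}, case~3 holds.
\end{proof}

\begin{remark}
Theorem~\ref{th:tg} fails for the RLD metric. Let $n\geq3$, and let $\fp\ni I$ be a noncommutative Lie triple system other than $\cH$. By Theorems~\ref{th:main} and~\ref{th:inv}, applied to the SLD metric, some pair $(\fp,\rho)$ is not admissible. The proof of Proposition~\ref{prop:R} shows that the RLD e-geodesics are the normalized geodesics of the symmetric space $\cP$. By the converse part of Cartan's theorem, $\cS\cap N^R(\fp,\rho)$ is therefore totally geodesic. By Proposition~\ref{prop:R}, it is not autoparallel.
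\end{remark}

\section{Conclusion}

For the metrics $f^S_\kappa$ and $f^R_\kappa$, Theorem~\ref{th:main} answers both forms of Nagaoka's problem. The maximal autoparallel submanifolds correspond one to one to normal pairs, which Remark~\ref{rem:list} reduces to representations of real semisimple Lie algebras and linear equations. For the SLD metric, these submanifolds and their open subsets are all the models whose parameters can each be estimated efficiently.

\paragraph{What remains open?}
For the other monotone metrics, apart from BKM, we have not classified the integrable pairs in which $V$ does not commute with $\rho$. The answer must depend on the metric: by Theorem~\ref{th:inv}, even two commuting observables generate an exponential family through every state only for the BKM metric and the family $f^S_\kappa$, unless they are linearly dependent modulo $I$. We have also left aside states of deficient rank. For them the map $A\mapsto A\cdot X$ is not injective, and the proof of Proposition~\ref{prop:S} does not apply.

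\end{document}
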